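# Is monotonicity necessary for discretizing neural operators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furuya, Puthawala, de Hoop and Lassas showed that strongly monotone neural operator layers can be continuously discretized by diffeomorphisms. They also factored a bilipschitz layer on a ball, up to a reflection, into a number of strongly monotone layers that depends on the layer and the ball. We ask whether every discretizable operator must admit such a factorization, and how many factors are needed. For a compact family of bilipschitz layers we prove that three properties are equivalent: the family has a discretization by diffeomorphisms that is $C^1$-continuous in the parameter and in the approximating subspace; a class in real K-theory vanishes; and the family factors continuously, on every ball, into **five** strongly monotone layers. Five is optimal even for a single operator. Four layers approximate every such operator but cannot represent a twist map exactly, and three cannot approximate it. We conclude with a dimension-free depth bound for factorization into layers close to the identity.

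## 1 Introduction

A neural operator is defined on a function space and evaluated on a finite-dimensional subspace. In generative modeling and inverse problems the operator is invertible, and its discretizations should be invertible too. They should also vary continuously, because the weights change during training and the subspace changes when a mesh is moved or a basis is learned.

Furuya, Puthawala, de Hoop and Lassas [6] proved that general diffeomorphisms of a Hilbert space cannot be continuously discretized by diffeomorphisms. Their remedy is strong monotonicity, which survives Galerkin projection onto every subspace. To reach bilipschitz layers, they factor such a layer on a ball into strongly monotone layers and possibly a reflection [6, Theorem 4], and discretize the factors separately.

This leaves the role of monotonicity open. The no-go theorem of [6] uses a path of operators that are not all neural operator layers. The factorization is constructed for one operator at a time, and its length grows with the distortion, the second derivative and the radius. Monotone factorization could therefore be just one sufficient condition among many, and an expensive one.

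We show that it is also necessary, once the discretization and its Jacobian are required to depend continuously on the subspace as well as on the weights. Moreover, a family of bilipschitz layers either factors continuously into five strongly monotone layers or has no continuous monotone factorization of any length.

### 1.1 Related work

Compositions of monotone maps are used as invertible architectures in [2, 18] and are studied algorithmically in [15]. Bartlett, Evans and Long [4] factor a smooth bilipschitz map on a Euclidean ball into $O(\epsilon^{-1}\log(1/\epsilon))$ maps with $\epsilon$-Lipschitz residuals. The bound for $C^2$ layers in [6] is $O(\epsilon^{-2})$. In both results the constants depend on the map and the ball. Zhang et al. [19] use extra coordinates to represent homeomorphisms by invertible residual networks, on the slice where those coordinates vanish. We also use extra coordinates, but they carry arbitrary data that must be restored exactly.

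Uniform bounds are known for linear maps. Ballantine [3] writes every real matrix of positive determinant as a product of five positive definite matrices. Phillips [13, 14] studies factorization lengths of matrix-valued functions, including products of accretive elements. Abdelgalil and Georgiou [1] factor diffeomorphisms of a closed manifold that are isotopic to the identity into optimal transport maps. Their bound is uniform near the identity, and they ask whether it is uniform everywhere. Our factors need not be gradients, so we do not settle their question.

Several ingredients are borrowed. Cancelling a sampled homotopy along a block diagonal is a standard device of operator K-theory, familiar from work on exponential rank [13]. Our first factor is modeled on Rockafellar's saddle operator [16], and our lower bound uses a nonlinear form of the operator angle [8]. The necessity of monotonicity rests on the theorem of Jackowski, McClure and Oliver [9] on self-maps of classifying spaces. The link between such maps and bundle automorphisms is due to Gottlieb [7].

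### 1.2 Our contributions

1. We characterize the compact families of bilipschitz layers that can be discretized continuously in the parameter and the subspace (Theorem 2). This gives a converse to the positive results of [6].
2. We show that five strongly monotone layers represent every such family on every ball (Theorem 4), and that four do not (Theorem 5).
3. For factors with $\epsilon$-Lipschitz residuals we obtain the optimal order $\epsilon^{-1}$, with a constant that is logarithmic in the data and independent of dimension (Theorem 6).

## 2 Definitions and notation

### 2.1 Monotone maps

Throughout, $X$ is a real, separable, infinite-dimensional Hilbert space. We write $B(r)$ for the open ball of radius $r$ about the origin, with a subscript indicating the space or its dimension when needed. Let $S(X)$ be the set of finite-dimensional subspaces of $X$, and $P_V$ the orthogonal projection onto $V$. We give $S(X)$ the metric $\|P_V-P_{V'}\|$. Limits $V\to X$ are taken along inclusion, as in [6]. For $h:V\to V$ we put $\hat h=h\oplus \mathrm{Id}_{V^\perp}$.

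A map $H$ is *monotone* if
$$\langle H(x)-H(x'),x-x'\rangle\ge\alpha\|x-x'\|^2$$
holds on its domain with $\alpha=0$, and *strongly monotone* if this holds with some $\alpha>0$. It is *$L$-bilipschitz* if it changes distances by factors in $[1/L,L]$.

We fix a smooth function $\omega:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### 2.2 Families of neural operator layers

**Definition 1 (Layer).** A *residual* is a map $N=T_2\circ G\circ T_1$, where $T_1,T_2$ are compact linear operators on $X$ and $G:X\to X$ is $C^1$ and Lipschitz. A *layer* is a map $\mathrm{Id}+N$. Both are called *bounded* if $G$ can be chosen bounded.

The layers of [6] are the bounded ones. We allow unbounded $G$ in order to include linear examples, but all factors that we construct are bounded.

**Definition 2 (Family).** A family of $C^1$ maps $F_\lambda$ is *continuous* if $F_\lambda(x)$ and $DF_\lambda(x)$ are jointly norm continuous in $(\lambda,x)$. A *family of layers* is indexed by a compact polyhedron $\Lambda$ and has the form
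$$F_\lambda=\mathrm{Id}+T_{2,\lambda}\circ G_\lambda\circ T_{1,\lambda},$$
where the $T_{i,\lambda}$ are norm continuous and $G_\lambda$ is a continuous, uniformly Lipschitz family. The family is *bilipschitz*, or *strongly monotone*, if its members are so with constants independent of $\lambda$.

A single layer is the case where $\Lambda$ is a point.

## 3 Continuous discretization and monotone factorization

### 3.1 Characterization of discretizable families

**Theorem 1 (Characterization, informal).** *A family of bilipschitz layers can be continuously discretized on moving meshes exactly when it is a continuous composition of five strongly monotone layers.*

**Definition 3 (Mesh-continuous discretization).** A *mesh-continuous discretization* of $(F_\lambda)$ on $B(r)$ assigns to every $\lambda\in\Lambda$ and $V\in S(X)$ a $C^1$-diffeomorphism $F_{\lambda,V}$ of $V$, subject to two conditions.

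**(A)** As $V\to X$,
$$\sup_{\lambda\in\Lambda}\ \sup_{x\in V\cap B(r)}\Big(\|F_{\lambda,V}(x)-F_\lambda(x)\|+\|DF_{\lambda,V}(x)-DF_\lambda(x)|_V\|\Big)\to0 .$$

**(C)** The maps $F_{\lambda,V}\circ P_V$ form a continuous family indexed by $\Lambda\times S(X)$.

This differs from [6] in that we control first derivatives, and we require continuity in $V$ instead of functoriality. The two requirements are related. A scheme that commutes with orthogonal maps $U$ satisfies $F_{UV}=U(U^{-1}FU)_VU^{-1}$, so moving the subspace amounts to moving the operator. We do not assume this symmetry, or any formula for $F_{\lambda,V}$.

Let $GL_c(X)$ be the group of invertible operators that differ from $I$ by a compact operator, with the norm topology. For a bilipschitz layer, $DF(0)\in GL_c(X)$ by the Fredholm alternative.

**Definition 4 (Obstruction class).** Let $\kappa(F)$ be the homotopy class of the map $\Lambda\to GL_c(X)$, $\lambda\mapsto DF_\lambda(0)$. We write $\kappa(F)=0$ if this map is homotopic to the constant $I$.

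By Palais [12], $GL_c(X)$ is homotopy equivalent to the stable orthogonal group, so $\kappa(F)\in KO^{-1}(\Lambda)$. Every class is realized by a linear family. For a single layer, $\kappa(F)\in\mathbb Z/2$ is its orientation.

**Theorem 2 (Characterization).** *Let $(F_\lambda)$ be a bilipschitz family of layers and let $r>0$. The following are equivalent.*

- *(a) $\kappa(F)=0$.*
- *(b) On $B(r)$, $(F_\lambda)$ is a composition of five strongly monotone families of layers.*
- *(c) On $B(r)$, $(F_\lambda)$ is a composition of finitely many strongly monotone families of layers.*
- *(d) $(F_\lambda)$ has a mesh-continuous discretization on $B(r)$.*

*In particular, none of these conditions depends on $r$.*

The implication (b)⇒(c) is trivial. The implications (d)⇒(a), (a)⇒(b) and (c)⇒(d) are Theorem 3, Theorem 4 and Proposition 1 below.

### 3.2 No-go theorem for families of neural operators

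**Theorem 3.** *If $\kappa(F)\neq0$, then $(F_\lambda)$ has no mesh-continuous discretization on any ball.*

The proof is in Appendix A.2. As $V$ ranges over the $n$-dimensional subspaces, the Jacobians $DF_{\lambda,V}(0)$ form an automorphism of the universal $n$-plane bundle. The rigidity of this bundle prevents a family of automorphisms from being topologically nontrivial on any one fibre.

Continuity in $V$ is essential. Without it, one could use the Galerkin maps $P_VF_\lambda|_V$ on all sufficiently large subspaces, where they are invertible, and the identity on the others.

**Example 1.** Write $X=\mathbb C\oplus Y$ and, for $0\le\lambda\le2\pi$, put
$$F_\lambda(z,y)=\big(e^{i\lambda\,\omega((2\pi-\lambda)|z|)}z,\ y\big).$$
Since $F_0=F_{2\pi}=\mathrm{Id}$, this is a loop of bounded layers. It is uniformly bilipschitz because $s\omega'(s)$ is bounded. Every member preserves orientation. However, $DF_\lambda(0)$ is the rotation by $\lambda$, so $\kappa(F)\ne0$. Thus the loop can be neither continuously factored nor mesh-continuously discretized.

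### 3.3 Five strongly monotone layers suffice

**Theorem 4.** *Let $(F_\lambda)$ be a bilipschitz family of layers with $\kappa(F)=0$, let $r>0$, and let $0<\epsilon<1$. There are strongly monotone families of bounded layers $H_1,\dots,H_5$ such that*
$$F_\lambda=H_{5,\lambda}\circ H_{4,\lambda}\circ H_{3,\lambda}\circ H_{2,\lambda}\circ H_{1,\lambda}\quad\text{on }B(r).$$
*They have the following further properties.*

1. *The layers $H_1,\dots,H_4$ have the form $\hat h$ for maps $h$ of one finite-dimensional subspace.*
2. *$\mathrm{Lip}(H_{5,\lambda}-\mathrm{Id})\le\epsilon$.*
3. *On $B(r)$, the difference $F_\lambda-H_{4,\lambda}\circ\dots\circ H_{1,\lambda}$ is $\epsilon$-Lipschitz and has norm at most $\epsilon r$.*

The proof is in Appendix A.3, and we describe the idea here. After reduction to a diffeomorphism $f$ of $\mathbb R^n$, we borrow a second block $z$ of coordinates and form
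$$(x,z)\mapsto\big(Cx-Df(x)^{T}z,\ f(x)\big).$$
The off-diagonal blocks of its Jacobian cancel in the quadratic form, so this map is monotone on a bounded set when $C$ is large. A quarter turn, which is also monotone, moves $f(x)$ into the first position. The cost is that $z$ has been shifted and multiplied by $Df(x)^T$. Two more monotone maps remove the shift and spread this matrix over many further blocks, leaving each almost unchanged. The fifth layer corrects the remaining error.

**Corollary 1.** *Let $F$ be a bilipschitz layer and let $R$ be the reflection in any hyperplane through the origin. One of $F$ and $F\circ R$ is, on every ball, a composition of five strongly monotone bounded layers. If $F$ is bounded, this holds for $F$ itself.*

In particular, a composition of any number of strongly monotone layers equals, on any ball, a composition of five. The discretization is then obtained layer by layer, as in [6].

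**Proposition 1.** *Suppose that $F_\lambda=H_{J,\lambda}\circ\dots\circ H_{1,\lambda}$ on $B(r)$, where the $H_j$ are strongly monotone families of layers. Then*
$$F_{\lambda,V}=(P_VH_{J,\lambda}|_V)\circ\dots\circ(P_VH_{1,\lambda}|_V)$$
*is a mesh-continuous discretization on $B(r)$. Its bilipschitz constants are bounded independently of $\lambda$ and $V$.*

### 3.4 Four strongly monotone layers do not suffice

The *angle* of an injective map $H$ is
$$\gamma(H)=\sup_{x\ne x'}\angle\big(H(x)-H(x'),\,x-x'\big).$$
If $H$ is $\alpha$-strongly monotone and $\beta$-Lipschitz, then $\gamma(H)\le\arccos(\alpha/\beta)<\pi/2$.

Choose a smooth function $\vartheta$ equal to $0$ on $[0,1]$ and to $2\pi$ on $[2,\infty)$, with $0\le s\vartheta'(s)\le10$. This is possible because $10\log2>2\pi$. The twist
$$F_*(z,y)=(e^{i\vartheta(|z|)}z,\ y)$$
is a bounded, $11$-bilipschitz layer on $\mathbb C\oplus Y$ with $\kappa(F_*)=0$.

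**Theorem 5.** *Let $H_1,\dots,H_J$ be strongly monotone layers with $\|H_J\circ\dots\circ H_1-F_*\|\le\delta<1/22$ on $B(5)$. Then*
$$\sum_{j=1}^J\gamma(H_j)\ \ge\ 2\pi-\arcsin(2\delta).$$
*Consequently $F_*$ is not a composition of four strongly monotone layers on $B(5)$. Its uniform distance on $B(5)$ from every composition of three is at least $1/22$.*

The proof is in Appendix A.4. The constant $2\pi$ is sharp, since the factorization in Theorem 4 has total angle less than $2\pi+\arcsin\epsilon$.

## 4 Quantitative factorization

Invertible residual networks use factors close to the identity. No fixed number of these can suffice, but the construction behind Theorem 4 has constants that are polynomial in the data. This leads to the following bound.

**Theorem 6.** *There is an absolute constant $c$ with the following property. Let $F$ be an $L$-bilipschitz layer with $\kappa(F)=0$, and suppose that $DF$ is $M$-Lipschitz on $B(5r)$. For $0<\epsilon<1$, the map $F$ agrees on $B(r)$ with a composition of*
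$$J\le c\,\epsilon^{-1}\log(2L+rM)$$
*bounded layers $H_j$ satisfying $\mathrm{Lip}(H_j-\mathrm{Id})\le\epsilon$.*

The proof is in Appendix A.5. Stretching one coordinate by $L$ requires $(1+\epsilon)^J\ge L$, so the dependence on $\epsilon$ and on large $L$ is optimal. We do not know whether the term $rM$ is needed.

## 5 Conclusion

For compact families of bilipschitz neural operator layers, mesh-continuous discretization is equivalent to continuous monotone factorization, and the optimal uniform length of the factorization is five. The reflection in [6] is the simplest instance of a complete obstruction in $KO^{-1}(\Lambda)$.

Our factorizations hold on balls. The number of borrowed coordinates and the conditioning of the factors depend on the family and the ball. We have not treated factorization on all of $X$, or discretizations for which only values, and not Jacobians, are controlled.

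## A Proofs

We usually suppress $\lambda$. Maps are then continuous families, while constants, subspaces and domains are independent of $\lambda$.

Two standard facts are used repeatedly. First, $\|(I-P_V)T\|$ and $\|T(I-P_V)\|$ tend to zero as $V\to X$, uniformly over any norm-compact set of compact operators $T$. Second, a bilipschitz $C^1$ self-map of $\mathbb R^n$ is a diffeomorphism, since its derivative is invertible and its image is open and closed. The inverses of a continuous, uniformly bilipschitz family of such maps again form a continuous family.

### A.1 Auxiliary lemmas

**Lemma 1.** *If $N,N'$ are residuals, so are $N+N'$ and $N'\circ(\mathrm{Id}+N)$. The first is bounded if $N$ and $N'$ are, and the second is bounded if $N'$ is. If $h:V\to V$ is $C^1$ and Lipschitz, then $h\circ P_V$ is a residual, bounded if $h$ is. In particular, $\hat h$ is a layer.*

*Proof.* Write $N=T_2GT_1$ and $N'=T_2'G'T_1'$, and put $(a,b)=(T_1x,T_1'x)$. The first two maps send $x$ to
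$$T_2G(a)+T_2'G'(b)\qquad\text{and}\qquad T_2'G'\big(b+T_1'T_2G(a)\big).$$
They have the required form once $X\times X$ is identified with $X$. For $h\circ P_V$, take $T_1=T_2=P_V$. ∎

**Lemma 2 (Reduction to finite dimensions).** *Let $F$ be an $L$-bilipschitz family of layers and let $0<\delta<1/(2L)$. For every sufficiently large $W\in S(X)$ we can write*
$$F=\hat f+N\quad\text{on }B(1),$$
*with the following properties.*

1. *$N$ is a bounded residual with $\sup\|N\|\le\delta$ and $\mathrm{Lip}(N)\le\delta$.*
2. *$f$ is a $2L$-bilipschitz diffeomorphism of $W$, and $f-\mathrm{Id}$ is bounded if $G$ is.*
3. *Near $\overline{B_W(4)}$, the map $f$ is smooth, with all derivatives jointly continuous in $(\lambda,x)$. Also $\mathrm{Lip}_{B_W(4)}(Df)\le\mathrm{Lip}_{B(5)}(DF)$.*
4. *If $\kappa(F)=0$, then $\lambda\mapsto Df_\lambda(0)$ is homotopic to $I$ in $GL(W)$.*

*Proof.* Let $\tau>0$ be small. Take $W$ so large that $P=P_W$ satisfies $\|(I-P)T_2\|\le\tau$ and $\|T_1(I-P)\|\le\tau$. Put $f_0=PF|_W$. The map $F|_W-f_0=(I-P)T_2GT_1|_W$ has Lipschitz constant $O(\tau)$, so $f_0$ is $\frac32L$-bilipschitz for small $\tau$.

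Let $\chi\in C_c^\infty(W)$ equal $1$ near $\overline{B_W(4)}$, and let $\varrho_\sigma$ be a mollifier of radius $\sigma<1$. Set
$$f=f_0+\chi\cdot(f_0*\varrho_\sigma-f_0).$$
As $\sigma\to0$, both $f-f_0$ and its derivative tend to zero uniformly. This gives properties 2 and 3.

Define a compact operator $T:X\to X\times X$ by
$$Tx=\big(Px,\ \tau^{-1}T_1(I-P)x\big).$$
It has norm at most $1$. Suppose $\|Tx\|\le2$. Then $\|T_1x-T_1Px\|\le2\tau$, and $T_1Px$ lies in the closure $E$ of $\bigcup_\lambda T_{1,\lambda}B(2)$. The set $E$ is compact and independent of $\tau$ and $W$. By joint continuity and compactness of $\Lambda\times E$, the values of $G$ and $DG$ at $T_1x$ differ from those at $T_1Px$ by $o(1)$ as $\tau\to0$, uniformly in $x$, $\lambda$ and $W$. Hence
$$F-\hat f_0=T_2GT_1-PT_2GT_1P$$
and its derivative are uniformly $o(1)$ on $\{\|Tx\|\le2\}$.

Put $N(x)=\omega(\|Tx\|)\,(F(x)-\hat f(x))$. It equals $F-\hat f$ on $B(1)$. It satisfies the bounds in property 1 when $\tau$, and then $\sigma$, are small. Moreover $N=T'G'T$, where $T'(a,b)=T_2a+Pb$ and
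$$G'(a,b)=\omega(\|(a,b)\|)\,\big(G(T_1a+\tau b),\ Pa-f(Pa)\big).$$
So $N$ is a bounded residual.

Finally, let $\Gamma_t$ be a homotopy from $DF(0)$ to $I$ in $GL_c(X)$. For large $W$, the operators $(P\Gamma_t|_W)\oplus I$ are uniformly close to $\Gamma_t$ and hence invertible. Also
$$\|P\,DF(0)|_W-Df(0)\|\le\delta<1/(2L),$$
so the segment between these two matrices lies in $GL(W)$. This proves property 4. ∎

**Lemma 3 (Extension).** *Let $U\subset\mathbb R^q$ be open and convex, and let $E\subset U$ be compact.*

1. *There is a smooth $1$-Lipschitz map $\Pi$ from $\mathbb R^q$ into a compact subset of $U$ that is the identity on $E$.*
2. *Let $b:U\to\mathbb R^q$ be $C^1$ and $\ell$-Lipschitz, and let $\ell'>\ell$. Then $b|_E$ has a compactly supported, $\ell'$-Lipschitz $C^1$ extension to $\mathbb R^q$.*
3. *Let $h:U\to\mathbb R^q$ be $C^1$, Lipschitz and strongly monotone. Then $h|_E$ has a strongly monotone $C^1$ extension to $\mathbb R^q$ that is the identity outside a compact set.*

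*Continuous families with uniform constants extend to continuous families with uniform constants.*

*Proof.* (1) Choose $s>0$ so that the closed $s$-neighbourhood of the convex hull of $E$ lies in $U$. Convolve the nearest-point projection onto this neighbourhood with an even mollifier of radius less than $s$.

(2) The map $b\circ\Pi$ is bounded and $\ell$-Lipschitz. Take $\omega(|x|/R)\,b(\Pi(x))$ with $R$ large.

(3) Let $h$ be $\alpha$-strongly monotone and $\beta$-Lipschitz, and put $\tau=\alpha/\beta^2$. Expanding the square shows that $b=\tau h-\mathrm{Id}$ has Lipschitz constant at most $\sqrt{1-\alpha^2/\beta^2}<1$. By (2), extend $b|_E$ to a compactly supported strict contraction $\tilde b$.

The map $(\mathrm{Id}+\tilde b)/\tau$ is strongly monotone and equals $x/\tau$ outside a ball $B(R)\supset E$. For $|x|\ge R$, replace it by $\xi(|x|)x/|x|$. Here $\xi$ is smooth, $\xi'>0$, $\xi(s)=s/\tau$ near $R$, and $\xi(s)=s$ for large $s$. The derivative of this radial map is symmetric, with positive eigenvalues $\xi'(s)$ and $\xi(s)/s$. The resulting map is therefore strongly monotone.

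All choices can be made independently of $\lambda$. ∎

### A.2 Proof of Theorem 3

We use two published results. Write $\iota_p:Y\to Y^\wedge_p$ for completion at a prime $p$.

**Rigidity** ([9]; see also [5]). Let $\mathsf G$ be a compact connected Lie group with simple Lie algebra and centre $Z$. The component of $\iota_p$ in $\mathrm{Map}(B\mathsf G,B\mathsf G^\wedge_p)$ is weakly equivalent to $BZ^\wedge_p$.

For $\mathsf G=SO(n)$ with $n\ge6$ even, $Z=\{\pm I\}$. This component then has no homotopy groups above degree one.

**Hasse principle** ([17]; see [10, Chapter 13]). Let $Y$ be simply connected with finitely generated homotopy groups. A map from a finite complex to $Y$ is null-homotopic if its composite with every $\iota_p$ is null-homotopic.

*Proof of Theorem 3.* Suppose that an $L$-bilipschitz family has a mesh-continuous discretization. We show that $\kappa(F)=0$. By treating components separately, we may assume that $\Lambda$ is connected. Put $A_{\lambda,V}=DF_{\lambda,V}(0)$.

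*Step 1: one accurate subspace.* By (A) and compactness of the operators $DF_\lambda(0)-I$, there is a subspace $V_0$ of even dimension $n\ge6$ such that
$$\|DF_\lambda(0)-A_{\lambda,V_0}\oplus I\|<1/L\quad\text{for all }\lambda.$$
The segment between these operators lies in $GL_c(X)$. It therefore suffices to deform $\lambda\mapsto A_{\lambda,V_0}$ to $I$ in $GL(V_0)$.

*Step 2: automorphisms of the universal bundle.* Extend an orthonormal basis of $V_0$ to an orthonormal sequence, and identify its algebraic span with $\mathbb R^\infty$. Let $\mathcal G=BSO(n)$ be the Grassmannian of oriented $n$-planes in $\mathbb R^\infty$, with its CW topology, and let $\zeta$ be its tautological bundle. Forgetting orientation maps $\mathcal G$ continuously to $S(X)$. By (C), the operators $A_{\lambda,V}$ define an automorphism of the bundle $\Lambda\times\zeta$ over $\Lambda\times\mathcal G$.

Its determinant has constant sign. If the sign were negative, $\zeta$ would have an orientation-reversing automorphism, and its Euler class would equal its own negative. But this class is nonzero in $H^n(BSO(n);\mathbb Q)$ because $n$ is even [11]. Hence the orthogonal polar factor $O_{\lambda,V}$ of $A_{\lambda,V}$ lies in $SO(V)$. Polar decomposition also gives a homotopy from $A$ to $O$.

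*Step 3: rigidity.* Write the suspension $\Sigma\Lambda$ as the union of two cones. Over the product of each cone with $\mathcal G$, take the pullback of $\zeta$. Glue the two bundles over $\Lambda\times\mathcal G$ by $O$. The result is an oriented $n$-plane bundle, classified by a map
$$u:\Sigma\Lambda\times\mathcal G\to\mathcal G.$$
When $s$ is a cone point, $u(s,\cdot)$ classifies $\zeta$ and is therefore homotopic to the identity. Thus $s\mapsto\iota_p\circ u(s,\cdot)$ maps $\Sigma\Lambda$ into the component of $\iota_p$. Since $\Sigma\Lambda$ is simply connected, rigidity implies that this map is null-homotopic.

Orient $V_0$ and evaluate there. We find that $\iota_p\circ u(\cdot,V_0)$ is null-homotopic for every $p$. By the Hasse principle, so is $u(\cdot,V_0)$. The oriented bundle over $\Sigma\Lambda$ with clutching function $O_{\lambda,V_0}$ is therefore trivial. A trivialization expresses this function as a quotient of two $SO(V_0)$-valued maps, each of which extends over a cone. Hence it is homotopic to $I$. ∎

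### A.3 Proofs from Section 3.3

We first construct four monotone maps in finite dimensions. Let $f$ be a continuous, uniformly bilipschitz family of diffeomorphisms of $\mathbb R^n$, smooth near $\overline{B_n(4)}$ in the sense of Lemma 2. Let $\Gamma_t$ be a homotopy in $GL(n)$ from $\Gamma_0=Df(0)$ to $\Gamma_1=I$. Define
$$A_t(x)=Df((1-t)x)\,Df(0)^{-1}\,\Gamma_t,\qquad |x|\le4,\quad 0\le t\le 1. \tag{1}$$
Then $A_0=Df$ and $A_1=I$. Let $K\ge1$ bound the bilipschitz constant of $f$, the norms of $A_t(x)^{\pm1}$, and the Lipschitz constants in $x$ of $A_t^{\pm1}$.

**Lemma 4 (Four monotone maps).** *Let $0<\delta<1$. There are an integer $m$, convex open sets $U_1=B_n(3)\times B_m(3)$ and $U_2,U_3,U_4\subset\mathbb R^{n+m}$, and monotone $C^1$ maps $p_i:U_i\to\mathbb R^{n+m}$, with $p_i(U_i)\subset U_{i+1}$ for $i\le3$. Their composition $\phi=p_4\circ p_3\circ p_2\circ p_1$ satisfies*
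$$\phi(0)=(f(0),0),\qquad \mathrm{Lip}_{U_1}(\phi-f\oplus\mathrm{Id})\le\delta.$$
*Moreover, $\mathrm{Lip}(p_i)\le(2K/\delta)^{c_0}$ for an absolute constant $c_0$.*

*Proof. Step 1: the maps.* Put $\eta=\delta/(13K)$ and $a_j=A_{j/k}$ for $0\le j\le k$. By uniform continuity of $A_t$ and $D_xA_t$, we can choose $k$ so that each matrix function $a_{j-1}^{-1}a_j-I$ has supremum norm and Lipschitz constant at most $K\eta$.

For an $n\times n$ matrix $a$, define the skew matrices
$$S[a]=\begin{pmatrix}0&-a^T\\ a&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad\text{so that}\quad QS[a]=a\oplus a^T.$$
Let $m=(2k+1)n$, and write $z=(z_0,w)\in\mathbb R^n\times\mathbb R^{2kn}$. Set
$$S(x)=\bigoplus_{j=1}^{k}S[a_j(x)],\qquad S'(x)=\Big(\bigoplus_{j=0}^{k-1}S[a_j(x)^{-T}]\Big)\oplus I_n,\qquad Q'=Q^{\oplus k}\oplus I_n .$$
The matrix $S$ acts on $w$ and is skew. The matrices $S'$ and $Q'$ act on $z$ and have nonnegative quadratic forms.

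Let $\Pi$ be given by Lemma 3 for $\overline{B_n(3)}\subset B_n(4)$, and put $g=\Pi\circ f^{-1}$. Then $g$ is $K$-Lipschitz, $|g|<4$, and $g(f(x))=x$ for $|x|<3$. With constants $C$ and $\mu$ chosen below, define
$$
\begin{aligned}
p_1(x,z_0,w)&=\big(Cx-Df(x)^Tz_0,\ \ f(x),\ \ (S(x)+\eta I)w\big),\\
p_2&=Q^{\oplus(k+1)},\\
p_3(u,z_0,w)&=\big(\mu u,\ \ (S'(g(u))+\eta I)\,(z_0+Cg(u),\,w)\big),\\
p_4(u,z)&=(u/\mu,\ \ Q'z).
\end{aligned}
$$

*Step 2: their composition.* Put $Q''=0_n\oplus Q^{\oplus k}$ and
$$
\begin{aligned}
E_1&=\mathrm{diag}(a_0^T,\ a_1,\ a_1^T,\ \dots,\ a_k,\ a_k^T),\\
E_2&=\mathrm{diag}(a_0^{-T},\ a_0^{-1},\ \dots,\ a_{k-1}^{-T},\ a_{k-1}^{-1},\ I).
\end{aligned}
$$
Since $a_0=Df$, we have
$$p_2p_1(x,z)=\big(f(x),\ (E_1(x)+\eta Q'')z-(Cx,0)\big). \tag{2}$$
The map $p_3$ cancels the term $(Cx,0)$ exactly, and $Q'S'=E_2$. Therefore
$$\phi(x,z)=(f(x),E(x)z),\qquad E=(E_2+\eta Q')(E_1+\eta Q'').$$
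Because $a_k=I$,
$$E_2E_1=\mathrm{diag}(I,\ a_0^{-1}a_1,\ I,\ \dots,\ a_{k-1}^{-1}a_k,\ I).$$
The remainder $E-E_2E_1=\eta(Q'E_1+E_2Q'')+\eta^2Q'Q''$ has norm at most $3K\eta$ and Lipschitz constant at most $2K\eta$. Hence $\|E-I\|\le4K\eta$ and $\mathrm{Lip}(E)\le3K\eta$. Since $|z|<3$ on $U_1$,
$$\mathrm{Lip}_{U_1}(\phi-f\oplus\mathrm{Id})\le4K\eta+9K\eta=\delta.$$
This estimate does not involve $C$ or $\mu$.

*Step 3: monotonicity.* The linear maps $p_2$ and $p_4$ are monotone for every $\mu>0$, and we take $U_2=U_4=\mathbb R^{n+m}$.

Let $v=(v_1,v_2,v_3)$ be a tangent vector at $(x,z_0,w)\in U_1$. In $\langle Dp_1v,v\rangle$, the terms $-\langle Df^Tv_2,v_1\rangle$ and $\langle Df\,v_1,v_2\rangle$ cancel, and $\langle Sv_3,v_3\rangle=0$. The remaining terms give
$$\langle Dp_1v,v\rangle\ge(C-3K)|v_1|^2-3K|v_1||v_3|+\eta|v_3|^2 .$$
This is nonnegative for $C=3K+9K^2/\eta$. Since $U_1$ is convex, $p_1$ is monotone.

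Put $\rho=3(K+1+C)$ and $U_3=\mathbb R^n\times B_m(\rho)$. By (2), $U_3$ contains $p_2p_1(U_1)$. We now shrink $U_2$ to the convex open set $p_2^{-1}(U_3)$, so that all the required inclusions hold. On $U_3$, the second component of $p_3$ is $\eta$-strongly monotone in $z$. It is Lipschitz in $u$ with constant
$$\ell=K^2(\rho+4C)+(K+1)CK.$$
For increments between two points of $U_3$, it follows that
$$\langle\Delta p_3,(\Delta u,\Delta z)\rangle\ge\mu|\Delta u|^2-\ell|\Delta u||\Delta z|+\eta|\Delta z|^2.$$
This is nonnegative for $\mu=\ell^2/\eta$.

The numbers $C,\rho,\ell,\mu$ are bounded by polynomials in $K/\delta$ that do not depend on $n$ or $k$. The formulas for the $p_i$ then give the stated Lipschitz bounds. ∎

*Proof of Theorem 4.* Conjugating by a dilation, we may assume $r=1$. Let $F$ be $L$-bilipschitz and put $\delta=\epsilon/(16L)$. Lemma 2 gives $F=\hat f+N$ on $B(1)$, together with a homotopy $\Gamma_t$. Apply Lemma 4 to $f$. Since $X$ is infinite-dimensional, we can identify $\mathbb R^{n+m}$ with a subspace $V\supset W=\mathbb R^n$.

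For $\theta>0$, the maps $h_i=p_i+\theta\,\mathrm{Id}$ are strongly monotone on $U_i$. For small $\theta$, the composition $\phi_\theta=h_4h_3h_2h_1$ is defined on $\overline{B_V(2)}$. It converges there to $\phi$ in $C^1$ as $\theta\to0$, uniformly in $\lambda$. Fix $\theta$ so that $b=f\oplus\mathrm{Id}-\phi_\theta$ satisfies
$$|b(0)|\le\delta,\qquad \mathrm{Lip}_{B_V(2)}(b)\le2\delta.$$
In this composition, the arguments of $h_i$ for all $\lambda$ lie in one compact subset of $U_i$. Extend $h_i$ from that set by Lemma 3(3), and put $H_i=\hat h_i$ for $i\le4$. These are strongly monotone families of bounded layers.

By Lemma 3(2), extend $b$ from $\overline{B_V(1)}$ to a compactly supported, $3\delta$-Lipschitz map $\tilde b$. Then $\psi=f\oplus\mathrm{Id}-\tilde b$ is a $4L$-bilipschitz diffeomorphism of $V$, and $\hat\psi=H_4H_3H_2H_1$ on $B(1)$. Define
$$H_5=\mathrm{Id}+(N+\tilde b\circ P_V)\circ\hat\psi^{-1}.$$
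By Lemma 1, this is a family of bounded layers. We have $\mathrm{Lip}(H_5-\mathrm{Id})\le4\delta\cdot4L=\epsilon<1$, so $H_5$ is strongly monotone. On $B(1)$,
$$H_5\circ\hat\psi=\hat\psi+N+\tilde b\circ P_V=\hat f+N=F.$$
Finally, on $B(1)$ the difference $F-\hat\psi=N+b\circ P_V$ has norm and Lipschitz constant at most $4\delta\le\epsilon$. ∎

*Proof of Corollary 1.* Apply Lemma 2 with $W$ containing the normal of the reflecting hyperplane. The segment from $DF(0)$ to $Df(0)\oplus I$ lies in $GL_c(X)$. One of $Df(0)$ and $Df(0)R|_W$ has positive determinant, so one of $\kappa(F)$ and $\kappa(F\circ R)$ vanishes. If $F$ is bounded, then $f-\mathrm{Id}$ is bounded. Thus $f$ has degree one and $\det Df(0)>0$. Now apply Theorem 4. ∎

*Proof of Proposition 1.* Each map $P_VH_j|_V$ inherits the Lipschitz and monotonicity constants of $H_j$. It is therefore a diffeomorphism of $V$, bilipschitz uniformly in $\lambda$ and $V$. Condition (C) follows from the chain rule.

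For (A), write $H_j=\mathrm{Id}+T_2GT_1$ and put $H_j^V=\mathrm{Id}+P_VT_2GT_1$. This map restricts to $P_VH_j|_V$ on $V$. The difference $H_j-H_j^V=(I-P_V)T_2GT_1$ and its derivative tend to zero as $V\to X$, uniformly on bounded sets and in $\lambda$.

Furthermore, $DH_j$ is bounded, and it is uniformly continuous on bounded sets, uniformly in $\lambda$. This holds because the points $T_{1,\lambda}x$ then range over a precompact set. By the chain rule and induction, $H_J^V\circ\dots\circ H_1^V$ and its derivative converge uniformly on $B(r)$ to $F$ and $DF$. ∎

### A.4 Proof of Theorem 5

Fix $\delta'\in(\delta,1/22)$. By Proposition 1, applied to $H_J\circ\dots\circ H_1$, there is a finite-dimensional $V\supset\mathbb C$ for which the maps $h_j=P_VH_j|_V$ satisfy
$$\|h_J\circ\dots\circ h_1-F_*\|\le\delta'\quad\text{on }V\cap B(5).$$
Projection onto $V$ preserves inner products with vectors of $V$ and does not increase norms. Hence $\gamma(h_j)\le\gamma(H_j)$.

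Let $\mathbb S$ be the unit sphere of $V$. Let $\mathcal M$ be the space of continuous maps $\mathbb S\to\mathbb S$, with the supremum $d$ of the angular distance as its metric. Two maps at distance less than $\pi$ are joined by pointwise shortest arcs, and this path depends continuously on the two maps. In particular, the ball $\{c\in\mathcal M:d(c,\mathrm{id})<\pi\}$ is contractible.

Put $\Phi_0=\mathrm{Id}$, $\Phi_j=h_j\circ\dots\circ h_1$ for $1\le j\le J$, and $\Phi_{J+1}=F_*|_V$. With $e=(1,0)\in\mathbb C\oplus Y$, define paths $c_j:[0,3]\to\mathcal M$ by
$$c_j(s)(v)=\frac{\Phi_j(se+v)-\Phi_j(se)}{\|\Phi_j(se+v)-\Phi_j(se)\|}.$$
Then $c_0(s)=\mathrm{id}$, and $d(c_{j-1}(s),c_j(s))\le\gamma(H_j)$ for $j\le J$.

The increments of $F_*$ in this formula have length at least $1/11>2\delta'$, so $d(c_J(s),c_{J+1}(s))<\pi/2$. For $s\in\{0,3\}$, the map $F_*$ is the identity on the closed unit ball about $se$. At these two values,
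$$c_{J+1}(s)=\mathrm{id},\qquad d(c_J(s),c_{J+1}(s))\le\arcsin(2\delta').$$

Join $c_0(s),c_1(s),\dots,c_{J+1}(s)$ successively by shortest arcs. This defines a continuous map from a rectangle to $\mathcal M$. Its bottom edge is constant, its top edge is the loop $c_{J+1}$, and its two sides are loops at $\mathrm{id}$ of length at most
$$\ell=\sum_j\gamma(H_j)+\arcsin(2\delta').$$
If $\ell<2\pi$, both side loops stay at distance less than $\pi$ from $\mathrm{id}$. They are then contractible, and so is $c_{J+1}$.

We show that $c_{J+1}$ is not contractible. Replace $v$ by $tv$ in its definition and let $t\to0$. This deforms it to the loop induced on $\mathbb S$ by $DF_*(se)$. On $\mathbb C=\mathbb R^2$, this derivative is
$$\mathrm{Rot}(\vartheta(s))\begin{pmatrix}1&0\\ s\vartheta'(s)&1\end{pmatrix},$$
and it is the identity on the orthogonal complement. Scaling the off-diagonal entry to zero leaves the loop of one full rotation.

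This loop is the clutching function of a bundle over $S^2$, namely the Hopf plane bundle plus a trivial bundle. Its Stiefel–Whitney class $w_2$ is nonzero. A contraction of the loop in $\mathcal M$ would make the associated sphere bundle fibre homotopy trivial. This is impossible, because Stiefel–Whitney classes are fibre homotopy invariants by their construction from the Thom class [11].

Hence $\ell\ge2\pi$, and letting $\delta'\downarrow\delta$ proves the inequality. The two consequences follow from $\gamma(H_j)<\pi/2$. ∎

### A.5 Proof of Theorem 6

Conjugating by a dilation replaces $M$ by $rM$, so we assume $r=1$. Apply Lemma 2 with $\delta=\epsilon/(4L)$. On $B(1)$ we have $F=H\circ\hat f$, where $H=\mathrm{Id}+N\circ\hat f^{-1}$ is a bounded layer with $\mathrm{Lip}(H-\mathrm{Id})\le\epsilon$. It remains to factor $\hat f$.

Since $\det Df(0)>0$, polar decomposition gives a path $\Gamma_t$ from $Df(0)$ to $I$ with $\|\Gamma_t^{\pm1}\|\le2L$. By (1), we may take $K=(2L)^4(1+M)$. Apply Lemma 4 with tolerance $1/(8L)$. On $U_1$, put
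$$\phi_0=\mathrm{Id},\qquad \phi_i=p_i\circ\dots\circ p_1\ \ (1\le i\le4),\qquad \phi_5=f\oplus\mathrm{Id}.$$

Let $\Delta$ denote the increment between two distinct points of $U_1$. There is a number $\beta\ge2$, with $\log\beta=O(\log(2L+M))$, such that
$$\langle\Delta\phi_i,\Delta\phi_{i-1}\rangle\ge0,\qquad \beta^{-1}\le\frac{|\Delta\phi_i|}{|\Delta\phi_{i-1}|}\le\beta\qquad(1\le i\le5). \tag{3}$$
Indeed, for $i\le4$ the sign and the upper bound come from Lemma 4. The lower bound follows because the product of these four ratios is at least $1/(4L)$. For $i=5$, use $|\Delta\phi_5-\Delta\phi_4|\le\frac14|\Delta\phi_5|$.

Fix $i$ and set $\psi_t=(1-t)\phi_{i-1}+t\phi_i$. By (3), $|\Delta\psi_t|$ is at least $(1-t)|\Delta\phi_{i-1}|$ and at least $t|\Delta\phi_i|$. Thus $\psi_t$ is a $C^1$ embedding, and
$$|\partial_t\Delta\psi_t|\le v(t)|\Delta\psi_t|,\qquad v(t)=\frac2{1-t+t/\beta}+\frac2{t+(1-t)/\beta}.$$
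Moreover,
$$\int_0^1v(t)\,dt=\frac{4\beta\log\beta}{\beta-1}\le8\log\beta.$$
Divide $[0,1]$ into $\lceil16\epsilon^{-1}\log\beta\rceil$ intervals $[s,t]$ with $\int_s^tv\le\epsilon/2$. By Gronwall's inequality, $b=\psi_t\circ\psi_s^{-1}-\mathrm{Id}$ has Lipschitz constant at most $\ell=e^{\epsilon/2}-1<\epsilon$ on the bounded open set $\psi_s(U_1)$.

Kirszbraun's theorem, followed by projection onto a large ball, extends $b$ to a bounded $\ell$-Lipschitz map $b_0$ on $\mathbb R^{n+m}$. Choose $\chi\in C_c^\infty(\psi_s(U_1))$ with $0\le\chi\le1$ and $\chi=1$ on $\psi_s(\overline{B_{n+m}(1)})$. The map
$$\tilde b=\chi b+(1-\chi)\,(b_0*\varrho_\sigma)$$
is bounded and $C^1$. Its Lipschitz constant is at most $\ell(1+\sigma\|\nabla\chi\|_\infty)$, which is less than $\epsilon$ for small $\sigma$.

Extend each map $\mathrm{Id}+\tilde b$ by the identity to $X$. Composed in order over the intervals and over $i=1,\dots,5$, these layers give $\hat f$ on $B(1)$. Including $H$, their number is
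$$5\lceil16\epsilon^{-1}\log\beta\rceil+1=O\big(\epsilon^{-1}\log(2L+M)\big).\qquad∎$$
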